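# On Playing Golf With Many Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

A player has an unlimited supply of tokens, all on one state of a finite irreducible Markov chain. She chooses adaptively which token to move, pays for each move, and must visit every state in a given set. We show that from the worst starting state, no strategy beats the cover time of a single token by more than an absolute constant factor. The chain need not be reversible.

If the player may restart freely but may not resume an abandoned token, the factor tends to 1 as the ratio of maximum hitting time to cover time tends to 0. Consequently, with worst-case common starts, $k$ independent walks cover any such chain at most $O(k)$ times faster than one, and at most $(1+o(1))k$ times faster when that ratio tends to 0.

## 1 Introduction

When a search is going badly, it is tempting to start over, perhaps keeping the old attempt in reserve. How much can this gain when there are many things to find?

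Suppose that prizes sit at both ends of the path $0,1,2,3,4$, and you must collect both. For one dollar, a token takes a step of simple random walk. A single token starting at 2 costs 20 dollars on average. If you may take a fresh token at 2 whenever you like, 10 dollars suffice. But if the tokens start at 0, the price is 16 dollars however many you use. Does every chain have a starting state that defeats the extra tokens?

For one prize, the answer is yes. Dumitriu, Tetali and Winkler [7] solved that game by means of a Gittins index, the *grade*, which is the hitting time under optimal restarts. Their Theorem 8.2 and Lemma 8.1 show that the maximum grade equals the maximum hitting time.

With many prizes, each has its own worst starting state, and the player can adjust her play to the prizes that remain. We nevertheless prove two analogues for the cover time. On every finite irreducible chain there is a start from which extra tokens save at most a constant factor (Theorem 3.1). When hitting times are small compared with the cover time, there is a start from which restarts save asymptotically nothing (Theorem 3.2).

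For undirected graphs, with the tokens moved blindly in rotation, the first statement gives a conjecture of Alon, Avin, Koucký, Kozma, Lotker and Tuttle [2]. We return to this and to other earlier work in Section 8.

## 2 Courses

A *course* consists of an irreducible transition matrix $P$ on a finite set $V$ with $|V|\ge2$, a move cost $C(x)>0$ for each state $x$, and a nonempty set $Y\subseteq V$ of *holes*. Let $\pi$ be the stationary distribution.

A *cost* is any function $c:V\to[0,\infty)$, and its *mass* is $|c|=\sum_x\pi(x)c(x)$. We rescale so that $|C|=1$, which makes $\nu(x)=\pi(x)C(x)$ a probability distribution. The $c$-cost of a trip is the sum of $c$ over the states it exits.

For a single token starting at $x$, let $H_c(x,z)$ be the expected $c$-cost of reaching $z$, and $h_c(x,A)$ that of visiting all of $A$. The starting state counts as visited. We omit the subscript when $c=C$, and put
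$$\operatorname{hit}(A)=\max_{x\in V,\ z\in A}H(x,z),\qquad \operatorname{cov}(A)=\max_{x\in V}h(x,A).$$

Write $e_z=\mathbf 1_{\{z\}}/\pi(z)$. Then
$$(I-P)H_c(\cdot,z)=c-|c|\,e_z. \tag{1}$$
Away from $z$ this is the first-step equation, and at $z$ it follows by averaging over $\pi$. Recall that $(I-P)f=0$ only for constant $f$.

**Lemma 2.1.** *Suppose $H_c(\cdot,z)\le r$ for all $z\in A$, and let $m_c(B)=\min_xh_c(x,B)$. For $B\subseteq A$ and all states $x,y$,*
$$m_c(B)\le h_c(x,B)\le m_c(B)+r,\qquad 0\le m_c(B)-m_c(B\setminus\{y\})\le r.$$

*Proof.* Assume $B\ne\emptyset$. A covering walk must enter $B$, so the minimum is attained at some $z\in B$. Now $h_c(x,B)\le H_c(x,z)+h_c(z,B)$ gives the first assertion. The second follows from monotonicity in $B$ and from $h_c(y,B)=h_c(y,B\setminus\{y\})$. □

## 3 Games and Strategies

Infinitely many tokens begin at a state $s$, the *tee*. At each turn the player chooses a token, pays $C(x)$ if it is at $x$, and moves it according to $P$. She sees the whole history and may randomize. The game ends when every hole has been visited by some token.

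A *restart strategy* never moves a token again after switching away from it. In effect it has one token, which may be returned to the tee free of charge.

A single token has expected cost at most $\operatorname{cov}(Y)$ from any tee. Our results are converses.

**Theorem 3.1.** *Every course has a tee from which every strategy has expected cost at least $2^{-38}\operatorname{cov}(Y)$.*

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. If $0<\varepsilon\le1/2$ and*
$$\operatorname{hit}(Y)\le \frac{c_0\,\varepsilon^3}{\ln(1/\varepsilon)}\operatorname{cov}(Y),$$
*then there is a tee from which every restart strategy pays at least $(1-\varepsilon)\operatorname{cov}(Y)$ with probability at least $1-\varepsilon$.*

We need only consider strategies of finite expected cost. (In Theorem 3.2, stop restarting once the cost exceeds $\operatorname{cov}(Y)$.) The number of moves then has finite mean. All potentials below have bounded increments, so optional stopping applies to them.

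## 4 Keeping Only Some of the Holes

No tee need be bad for every hole, so we must be able to discard holes. This rests on concentration of the cover cost, first proved in qualitative form by Aldous [1].

**Lemma 4.1.** *Let $T_t,m_t,\Theta_t$ be adapted processes with nonrandom initial values, run until a stopping time of finite mean at which $\Theta=0$. Suppose that $T_t$ is nondecreasing from $0$, that $m_t\ge0$ is nonincreasing, that both change by at most $r$ per step, and that $m_t\le\Theta_t\le m_t+2r$. Let $T$ be the final value of $T_t$.*

*If $\sigma\in\{1,-1\}$ and $\sigma(T_t+\Theta_t)$ is a supermartingale, then for every $\lambda>0$,*
$$\mathbf E\exp\big(\sigma\lambda(T-\Theta_0)-8\lambda^2r(T+m_0+r)\big)\le1.$$

*Proof.* Divide time into epochs. An epoch ends when $T_t-m_t$ has risen by at least $r$ since it began, or when the process stops. There are at most $(T+m_0)/r+1$ epochs, and in each the rise is at most $3r$.

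The change $D$ of $T_t+\Theta_t$ over an epoch therefore lies in an interval of length $8r$ that is known when the epoch begins. By Hoeffding's lemma, $e^{\sigma\lambda D}$ has conditional mean at most $e^{8\lambda^2r^2}$. Multiply over epochs and apply Fatou's lemma. □

Suppose $\operatorname{hit}(A)\le r$. Let a single token $X_t$ cover $A$ at cost $\tau_A$, and let $A_t$ be the part of $A$ still unvisited. Each move costs at most $r$, since $C(x)\le H(x,z)$ for $z\ne x$. Apply the lemma with $T_t$ the cost so far, $\Theta_t=h(X_t,A_t)$, $m_t=m(A_t)$, $\sigma=1$ and $\lambda=\delta/(8r)$. For $0<\delta<1$ and any start, it gives
$$\mathbf E\exp\Big(\frac{\delta}{8r}\big[(1-\delta)\tau_A-(1+\delta)\operatorname{cov}(A)-\delta r\big]\Big)\le1. \tag{2}$$

**Corollary 4.2.** *Suppose $\operatorname{hit}(B)\le r$, and a random subset of $B$ contains each element with probability at least $p$. Then some value $A$ of the random subset satisfies*
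$$(1-\delta)\operatorname{cov}(B)\le(1+\delta)\operatorname{cov}(A)+\delta r+\frac{8r}{\delta}\ln\frac1p .$$

*Proof.* Run a walk from the worst start for $B$, independently of the random subset $A$. Given the walk, $A$ contains the last element of $B$ to be visited with probability at least $p$, and then $\tau_A=\tau_B$. Hence $p\,\mathbf Ee^{\theta\tau_B}\le\mathbf Ee^{\theta\tau_A}$, where $\theta=\delta(1-\delta)/(8r)$. Use Jensen's inequality on the left and (2) on the right. □

## 5 Finding a Bad Tee

The next lemma is a form of Hopf's maximal ergodic theorem [11]. The construction is also known as the divisible sandpile [13].

**Lemma 5.1.** *For every cost $q$ with $|q|<1$ there is a function $W\ge0$ such that*
$$0\le q+PW-W\le C\qquad\text{and}\qquad \nu\{W>0\}\le|q|.$$

*Proof.* Choose $f\ge0$ with $(I-P)f=q-|q|C$, which is possible because the right side has $\pi$-mean zero. Starting from $0$, the iterates of $W\mapsto\max(0,q-C+PW)$ increase and stay below $f$. They converge to a fixed point $W$.

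The function $q+PW-W$ equals $C$ where $W>0$, and lies between $0$ and $C$ elsewhere. Its mass is $|q|$, so $\nu\{W>0\}\le|q|$. □

**Corollary 5.2.** *For each state $z$ and $0<\eta<1$, there is a cost $c_z\le C$ of mass $1-\eta$ such that $H_{c_z}(\cdot,z)$ attains its maximum on a set of $\nu$-measure at least $\eta$.*

*Proof.* Take $q=(1-\eta)e_z$ and $c_z=q+PW-W$. By (1), $H_{c_z}(\cdot,z)=W(z)-W$. This is maximal wherever $W=0$. □

In the language of [7], $W(z)-W$ is the value of the Token vs. Terminator game with quitting price $W(z)$. It is maximal on the states whose grade is at least that price.

## 6 Mulligans

In this section we prove Theorem 3.2. The key fact is that, as a function of the starting state, a cover cost is a constant plus an average of hitting costs.

**Lemma 6.1.** *Let $\beta$ be a nonzero cost. For each nonempty $B\subseteq V$ there are a probability distribution $\mu_B$ on $B$ and a constant $k_B$ such that*
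$$h_\beta(x,B)=k_B+\sum_{z\in B}\mu_B(z)H_\beta(x,z)\qquad\text{for all }x.$$
*Moreover, $\mu_B(z)\le\mu_{B'}(z)$ whenever $z\in B'\subseteq B$.*

*Proof.* Put $F=h_\beta(\cdot,B)$ and
$$\mu_B(z)=\frac{\pi(z)}{|\beta|}\big(\beta(z)+PF(z)-F(z)\big).$$
These numbers vanish off $B$ and sum to 1. By (1), the function $F-\sum_z\mu_B(z)H_\beta(\cdot,z)$ is annihilated by $I-P$, so it is constant.

Now start a walk at $z\in B$. Let $\rho$ be its $\beta$-cost up to the first return to $z$, and $\tau$ its $\beta$-cost to cover $B\setminus\{z\}$. Then
$$\beta(z)+PF(z)-F(z)=\mathbf E\max(\rho,\tau)-\mathbf E\tau=\mathbf E(\rho-\tau)_+ .$$
This is nonnegative, and it can only grow when $B$ shrinks. □

Call a hole $z$ *suited* to a tee $s$ and a cost $\beta$ if, for some cost $c_z\le C$, the function $u_z=H_{c_z}(\cdot,z)$ satisfies
$$H_\beta(x,z)\le u_z(x)\le u_z(s)\qquad\text{for all }x. \tag{3}$$
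For the rest of this section, $r=\operatorname{hit}(Y)$.

**Lemma 6.2.** *Let $\beta\ne0$, and let $A$ be a set of holes suited to $(s,\beta)$. If a restart strategy from $s$ pays $T$ to cover $A$, then for $t>0$,*
$$\Pr[T\le h_\beta(s,A)-t]\le\exp\Big(-\frac{t^2}{96\,r\operatorname{cov}(Y)}\Big).$$

*Proof.* Put $\Theta(x,\emptyset)=0$. For nonempty $B\subseteq A$, put
$$\begin{aligned}\Theta(x,B)&=k_B+\sum_{z\in B}\mu_B(z)u_z(x)\\&=h_\beta(x,B)+\sum_{z\in B}\mu_B(z)\big(u_z(x)-H_\beta(x,z)\big).\end{aligned}$$
We track this potential with $x$ the current position and $B$ the unvisited part of $A$. It changes in three ways.

- A restart does not decrease it, because every $u_z$ is maximal at $s$.
- With $B$ held fixed, a move from $x$ decreases it by at most $C(x)$ on average, because $(I-P)u_z\le C$.
- Deleting $y$ from $B$ when the token is at $y$ does not decrease it. In the second formula, $h_\beta$ is unchanged and the term $z=y$ is zero. The other terms are nonnegative, and their weights can only grow.

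So the cost paid plus the potential is a submartingale. Applying this to the strategy that never restarts shows that the initial potential satisfies $h_\beta(s,A)\le\Theta_0\le\operatorname{cov}(Y)$.

Since $H_\beta(\cdot,z)\le u_z\le r$ for $z\in A$, Lemma 2.1 gives $m_\beta(B)\le\Theta(x,B)\le m_\beta(B)+2r$. Thus Lemma 4.1 applies with $\sigma=-1$. On the event in question $T+m_0+r\le3\operatorname{cov}(Y)$, so its probability is at most $\exp(-\lambda t+24\lambda^2r\operatorname{cov}(Y))$. Optimize over $\lambda$. □

Corollary 5.2 supplies the upper bound in (3), with a different cost for each hole. It remains to find one $\beta$, of nearly full mass, that serves many holes. We do this by moving all the cost onto a few states. The minimax argument that selects them is the one used for stable lotteries in voting theory [4].

**Lemma 6.3.** *For $0<\eta\le1/20$ there is a random pair $(s,\beta)$, with $1-3\eta\le|\beta|\le1$, to which each hole is suited with probability at least $p$, where $\ln(1/p)=O(\eta^{-1}\ln(1/\eta))$ with an absolute implied constant.*

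*Proof.* For a cost $c$ and a nonempty set $U$, define a cost $c^U$ supported on $U$: let $c^U(y)$ be the expected $c$-cost from $y$ until the next visit to $U$. Kac's cycle formula says that $|c^U|=|c|$. Cutting a trip at its visits to $U$, and discarding the part before the first visit, gives
$$H_{c^U}(\cdot,z)\le H_c(\cdot,z)\qquad\text{for }z\in U. \tag{4}$$

For $S\subseteq Y$, put $\ell(z,S)=\pi(z)C^{S\cup\{z\}}(z)$ if $z\notin S$, and $\ell(z,S)=0$ otherwise. Let $k=\lfloor2/\eta\rfloor$. For any holes $z_0,\dots,z_k$, Kac's formula gives
$$\sum_{i=0}^k\ell\big(z_i,\{z_j:j\ne i\}\big)\le1.$$
So if $z$ has any distribution on $Y$, and $S$ consists of $k$ further independent samples from it, then $\mathbf E\ell(z,S)\le1/(k+1)\le\eta/2$. By the minimax theorem, there is a single random set $S$ of at most $k$ holes with $\mathbf E\ell(z,S)\le\eta/2$ for every $z\in Y$.

Sample this $S$. Let $\beta$ vanish off $S$, and choose the values $\pi(y)\beta(y)$, $y\in S$, independently and uniformly among the multiples of $\eta/k$ in $[0,1]$. If $|\beta|\notin[1-3\eta,1]$, replace $\beta$ by $C$. Independently, choose $s$ from $\nu$.

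Fix a hole $z$ and take $c_z$ from Corollary 5.2. With probability at least $1/2$ we have $\ell(z,S)\le\eta$. In that case the restriction of $c_z^{S\cup\{z\}}$ to $S$ has mass at least $1-2\eta$. Rounding it down to our grid loses at most $\eta$ more. The result equals $\beta$ with probability at least $(k/\eta+1)^{-k}$, and then (4) gives the lower bound in (3).

The upper bound in (3) holds independently with probability at least $\eta$. We may therefore take $p=\frac\eta2(k/\eta+1)^{-k}$. □

*Proof of Theorem 3.2.* Put $\eta=\varepsilon/10$. Apply Corollary 4.2, with $\delta=\eta$, to the set of holes suited to the random pair of Lemma 6.3. For small enough $c_0$, the last two terms in that corollary total at most $\eta\operatorname{cov}(Y)$, and also $3r\le\eta\operatorname{cov}(Y)$. We obtain a pair $(s,\beta)$ and a set $A$ of suited holes with
$$\operatorname{cov}(A)\ge(1-3\eta)\operatorname{cov}(Y).$$

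Take any $z\in A$. The function $b=H_\beta(\cdot,z)-|\beta|H(\cdot,z)$ has values in $[-r,r]$, and $(I-P)b=\beta-|\beta|C$. Stopping when $A$ is covered gives $h_\beta(s,A)\ge|\beta|h(s,A)-2r$. By Lemma 2.1, $h(s,A)\ge\operatorname{cov}(A)-r$. Hence
$$h_\beta(s,A)\ge(1-3\eta)^2\operatorname{cov}(Y)-3r\ge(1-7\eta)\operatorname{cov}(Y).$$

Now apply Lemma 6.2 with $t=\eta\operatorname{cov}(Y)$. The probability of paying less than $(1-\varepsilon)\operatorname{cov}(Y)$ is at most $\exp(-\eta^2\operatorname{cov}(Y)/(96r))$, which is at most $\varepsilon$ for small enough $c_0$. □

## 7 Many Balls

The preceding proof breaks down if tokens can be parked, because the weights $\mu_B$ may shift toward holes near which a token is waiting. To prove Theorem 3.1, we treat clustered holes and scattered holes separately.

Let $G$ be the maximum, over tees, of the optimal expected cost. Lower bounds for covering a subset of $Y$ are also lower bounds for $G$. Write $H(x,K)$ for the expected cost of reaching the set $K$ from $x$.

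**Lemma 7.1.** *Suppose the tee $s$ maximizes $H(\cdot,K)$. If a strategy pays $T$, and $N$ of its tokens reach $K$, then $H(s,K)\,\mathbf EN\le\mathbf ET$. In particular, $G\ge\operatorname{hit}(Y)$.*

*Proof.* Credit a token at $x$ with $H(s,K)-H(x,K)\ge0$, and freeze its credit when it reaches $K$. The total credit starts at zero and gains, on average, at most the cost of each move. For the last assertion, take $K$ to be a single hole. □

### 7.1 Clustered Holes

**Lemma 7.2.** *If $K\subseteq Y$, $\operatorname{hit}(K)\le r$ and $\max_xH(x,K)\ge r/4$, then $\operatorname{cov}(K)\le13G$.*

*Proof.* Use the tee of Lemma 7.1, and stop when $K$ is covered. Then $1\le\mathbf EN\le4\,\mathbf ET/r$.

Fix $o\in K$, and call a token *active* once it has reached $K$. For each active token, at $x_i$ say, imagine an independent walk from $x_i$ to $o$. Let $B$ be the set of holes of $K$ missed by both the play so far and these imagined walks. Averaging over the imagined walks only, define
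$$\Psi=\mathbf E\,h(o,B)+\sum_{i\text{ active}}H(x_i,o).$$

Moving an active token from $x\ne o$ merely reveals the first step of its imagined walk. So $\Psi$ drops by exactly $C(x)$ on average.

Moving an active token from $o$ adds a fresh excursion from $o$ back to $o$. For any set $B'$, the value $h(o,B')$ is at most the expected cost of making this excursion and then covering what remains. So $\Psi$ drops by at most $C(o)$ on average.

Moves of inactive tokens matter only on arrival in $K$, say at $y$. One way to cover a set from $o$ is to walk to $y$, return to $o$, and cover what the return trip missed. So $\Psi$ drops by at most $H(o,y)\le r$.

Initially $\Psi=h(o,K)$, and finally $\Psi\le rN$. Therefore $h(o,K)\le\mathbf ET+2r\,\mathbf EN\le9\,\mathbf ET$, and $\operatorname{cov}(K)\le h(o,K)+r\le13\,\mathbf ET$. □

### 7.2 Scattered Holes

For a single token, the next lemma is essentially Matthews' lower bound [15]. For many tokens we attach to each hole a likelihood ratio that vanishes when the hole is visited, and we use the second moment method. Martingales attached to separated vertices appear for a related purpose in [3].

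**Lemma 7.3.** *Suppose $Z\subseteq Y$ is nonempty, $\operatorname{hit}(Z)\le r$, and $H(z,z')\ge r/8$ for all distinct $z,z'\in Z$. Then*
$$r\ln|Z|\le2^{31}G+10r.$$

*Proof.* We may assume $|Z|\ge10^4$.

*Step 1: disjoint neighborhoods.* Fix $o\in Z$. Choose $Z_1\subseteq Z\setminus\{o\}$, of size at least $(|Z|-1)/16$, on which $H(\cdot,o)$ varies by at most $r/16$. For $z\in Z_1$ define
$$f_z(x)=\frac{64}{r}H_{e_o}(x,z)=\frac{64}{r}\big(H(x,z)+H(z,o)-H(x,o)\big).$$
The two expressions agree by (1). We have
$$0\le f_z\le128,\qquad f_z(o)\ge16,\qquad (I-P)f_z=\frac{64}{r}(e_o-e_z).$$

For distinct $z,z'\in Z_1$ we also have $f_z(z')\ge4$. A walk visiting both must travel from one to the other, so $f_z+f_{z'}\ge4$ everywhere. The sets $\{f_z<2\}$ are therefore disjoint. Put $v_z=\min(1,f_z)$. The functions $1-v_z$ then have disjoint supports.

*Step 2: the tee.* Let $g_z=\min(2,f_z)$. Let $\kappa_z$ equal $(I-P)g_z$ away from $z$, and $0$ at $z$. Then $\kappa_z\ge0$ and
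$$|\kappa_z|=\pi(z)Pg_z(z)\le\pi(z)Pf_z(z)=64/r.$$
Apply Lemma 5.1 to $r\kappa_z/256$ to get $W_z$, and to $e_o/4$ to get $W_o$. Each of these functions is positive on a set of $\nu$-measure at most $1/4$. By Markov's inequality, there is a tee $s$ with $W_o(s)=0$ and with $W_z(s)=0$ for at least half of the $z\in Z_1$.

Among those $z$, discard any with $f_z(s)<2$ and any with $Pv_z(o)<1/2$. By disjointness there is at most one of each kind. Call the remaining holes *good*. Their number $n$ satisfies
$$n\ge(|Z|-1)/32-2\ge\sqrt{|Z|}.$$

Consider a strategy from $s$ with expected cost $E$. The sum of $W_o$ over the tokens starts at zero, stays nonnegative, and has drift at most $C-e_o/4$. So the expected $e_o$-cost of the play is at most $4E$.

Put $\widetilde C=C+e_o$, and halt the play before any move that would take its $\widetilde C$-cost above $10E$. The halted play has boundedly many moves, and by Markov's inequality it covers $Z$ with probability at least $1/2$.

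*Step 3: avoiding one hole.* Fix a good $z$ and omit it from subscripts. On the set $\{v>0\}$ we have
$$1\le v/Pv\le128.$$
The lower bound holds because $v$ is superharmonic away from $z$. The upper bound holds at $o$ because $z$ is good, and elsewhere because $Pv\ge Pf/128=f/128\ge v/128$. On this set define a cost $a$ and a transition matrix $Q$ by
$$a=\ln\frac{v}{Pv},\qquad Q(x,y)=\frac{P(x,y)v(y)}{Pv(x)}.$$

Let $\mathbf Q_z$ be the law of the halted play when the tokens move according to $Q$. Its density $L_z$ with respect to the true law is the product of $v(y)/Pv(x)$ over the moves $x\to y$, taken to be zero once any factor vanishes. Thus $L_z>0$ implies that $z$ is unvisited. Since $v\le1=v(s)$, telescoping along each token gives
$$L_z\le e^{A_z}, \tag{5}$$
where $A_z$ is the total $a$-cost of the play.

To bound $A_z$, set
$$\psi=g-1-256W/r,\qquad \varphi=\max(f,128\psi).$$
By the choice of $W$, we have $(I-P)\psi\le256C/r$ and $\psi\le1=\psi(s)$. Where $f\le1$ we have $\psi\le0$, so $\varphi=f=v$ there. It follows that on $\{v>0\}$ the ratio $\Phi=\varphi/v$ satisfies $1\le\Phi\le128=\Phi(s)$.

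On the same set,
$$(I-P)\varphi\le2^{15}\,v\,\widetilde C/r.$$
Indeed, where $\varphi=f$ the left side is at most $64e_o/r$, and $v(o)=1$. Where $\varphi>f$ it is at most $2^{15}C/r$, and $v=1$. Since $\varphi$ vanishes wherever $v$ does,
$$Q\Phi=\frac{P\varphi}{Pv}\ge e^a\big(\Phi-2^{15}\widetilde C/r\big)\ge\Phi+a-2^{22}\widetilde C/r.$$
The sum of $\Phi-\Phi(s)$ over the tokens starts at zero and is never positive. Consequently
$$\mathbf E_{\mathbf Q_z}A_z\le10\cdot2^{22}E/r. \tag{6}$$

*Step 4: the second moment.* For distinct good $z,z'$ we have $(1-v_z)(1-v_{z'})=0$, so
$$P(v_zv_{z'})=Pv_z+Pv_{z'}-1\le(Pv_z)(Pv_{z'}).$$
This applies to every move, whichever token is chosen. Hence $\mathbf E[L_zL_{z'}]\le1$.

Suppose that $E<2^{-30}r\ln n$. By (5), (6) and Markov's inequality, $\mathbf Q_z[L_z>\sqrt n]\le1/10$. The sum
$$S=\sum_{z\text{ good}}L_z\mathbf 1\{L_z\le\sqrt n\}$$
therefore has $\mathbf ES\ge0.9n$ and $\mathbf ES^2\le n^2+n^{3/2}$. By Cauchy–Schwarz, $\Pr[S>0]>1/2$. But $S>0$ implies that a hole of $Z$ is unvisited, contradicting Step 2.

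Thus $E\ge2^{-30}r\ln n\ge2^{-31}r\ln|Z|$. □

### 7.3 All the Holes

To combine the two cases, we use a theorem of Chvátal and Lovász [5]: every finite loopless digraph has an independent set that can be reached from each vertex by a directed path of length at most two.

*Proof of Theorem 3.1.* For $j\ge0$, let $r_j=2^{-j}\operatorname{hit}(Y)$ and
$$Y_j=\{z\in Y:\ r_j/2<\operatorname{hit}(\{z\})\le r_j\}.$$
These sets partition $Y$, and $r_j\le G$ by Lemma 7.1.

Fix a nonempty $Y_j$ and write $r=r_j$. For distinct $y,z\in Y_j$, draw an arc from $y$ to $z$ when $H(y,z)\le r/8$. Let $Z$ be the independent set supplied by Chvátal and Lovász. It satisfies the hypotheses of Lemma 7.3.

By the triangle inequality, the sets
$$K_z=\{y\in Y_j:H(y,z)\le r/4\},\qquad z\in Z,$$
cover $Y_j$. Since $H(x,z)\le H(x,K_z)+r/4$, each satisfies the hypotheses of Lemma 7.2. Apply Corollary 4.2 with $\delta=1/2$ to a uniformly chosen $K_z$. This gives
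$$\operatorname{cov}(Y_j)\le39G+r+32r\ln|Z|\le(2^{36}+360)G.$$

Finally, (2) with $\delta=1/2$ and the inequality $x_+\le e^{x-1}$ give
$$\mathbf E\big(\tau_{Y_j}-3\operatorname{cov}(Y_j)\big)_+\le r_j+32r_j/e\le13r_j.$$
As $\tau_Y=\max_j\tau_{Y_j}$, we conclude that
$$\operatorname{cov}(Y)\le3\max_j\operatorname{cov}(Y_j)+26\operatorname{hit}(Y)\le2^{38}G.\qquad\square$$

## 8 Restarts and Parallel Walks

Take $C=1$ and $Y=V$. Let $t_k$ be the expected number of rounds that $k$ independent walks need to cover $V$, maximized over their common starting state. The ratio $t_1/t_k$ is called the *speed-up*.

Alon et al. [2] conjectured that the speed-up is $O(k)$ on every undirected graph. The bound $O(k\log|V|)$ is due to Efremenko and Reingold [8] and to Elsässer and Sauerwald [9]. For reversible chains, Hermon and Sousi [10] proved a linear speed-up from worst-case starting tuples when $k$ is at most the ratio of cover time to mixing time. Their paper builds on the Gaussian description of reversible cover times by Ding, Lee and Peres [6]. Rivera, Sauerwald and Sylvester [16] treat many particular families of graphs. For restarts, Janson and Peres [12] found the asymptotics of the grade on lattices, and Linn and Lawley [14] studied cover times under frequent random resetting.

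**Corollary 8.1.** *For every finite irreducible chain and every $k$, we have $t_1/t_k\le2^{38}k$. Under the hypothesis of Theorem 3.2, $t_1/t_k\le k/(1-\varepsilon)^2$ for every $k$.*

*Proof.* Moving $k$ tokens in rotation has expected cost at most $kt_k$ from any tee, so Theorem 3.1 gives the first assertion.

For the second, let $\ell$ be the largest integer with $k\ell<(1-\varepsilon)t_1$. Running $k$ walks of length $\ell$ one after another is the beginning of a restart strategy. From the tee of Theorem 3.2, they cover $V$ with probability at most $\varepsilon$. Hence $t_k\ge(1-\varepsilon)(\ell+1)\ge(1-\varepsilon)^2t_1/k$. □

For fixed $k$, large complete graphs have speed-up asymptotic to $k$, so the second bound is asymptotically sharp.

**Remark 8.2.** The tee must be chosen. From the center of a barbell on $n$ vertices, one token needs order $n^2$ moves, while $O(n\log n)$ moves suffice with several tokens [2]. Some hypothesis is also needed in Theorem 3.2. On the path in the introduction the cover time is 20, but restarts achieve at most 16 from every tee.

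**Remark 8.3.** The theorems do not extend to arbitrary increasing properties of the visited set. On $\{0,1\}^L$, let a move delete the first bit and append a random one. Ask for two distinct visited states that agree in their first $L-1$ bits. With restarts, three moves suffice on average from any tee. For a single token started uniformly, the states at two given times agree in those bits with probability $2^{1-L}$. It therefore needs $\Omega(2^{L/2})$ moves.

We have proved the asymptotically sharp bound only for restart strategies. For strategies that resume parked tokens, we have only the constant of Theorem 3.1, which we have not tried to optimize. Whether Theorem 3.2 holds for those strategies as well remains open.
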